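\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textit{#1:} }{\hfill$\blacksquare$\par}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Crel}{C_{\mathrm{rel}}}

\begin{document}

\title{Worst-case multicast capacity $d/2^{\ell}-O_\ell(1)$ against $\ell$ limited-view Byzantine nodes in acyclic networks, with applications to key-cast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reliable multicast and secret key-cast over single-source acyclic networks in which only the terminals are required to be $d$-vertex connected from the source. The adversary attacks nodes, acts causally, and sees only the nodes it observes. No randomness is shared in advance.

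For $\ell$ Byzantine (observed and corrupted) nodes and $d>2\ell$, we show that the worst-case reliable multicast capacity is $d/2^{\ell}-O_\ell(1)$, and exactly $(d-1)/2$ for $\ell=1$. Thus a loss that is additive when all nodes are well connected becomes a factor of $2^\ell$, and this factor does not grow with the size or depth of the network. The same leading term gives the worst-case capacity of perfectly secure single key-cast when relays have bounded in-degree. On every individual network with $d>2\ell$, we reliably achieve a $2^{1-2\ell}$ fraction of the erasure outer bound.

Our bounds extend to the adversary of Sayyari and Langberg, which observes $\ell_o$ nodes, jams $\ell_e$ nodes, and does both at $\ell_{oe}$ nodes. The leading terms match for overwrite errors when $\ell_o=0$, and for additive errors when $\ell_o\le\ell_e$. Finally, once $d$ exceeds a constant depending only on the number of attacked nodes, we obtain perfectly secure multiple key-cast at a rate linear in $d$, with no assumption on the relays.
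\end{abstract}

\begin{IEEEkeywords}
Key-Cast, Network Coding, Byzantine Nodes, Partially-Connected Networks, Perfect Secrecy.
\end{IEEEkeywords}

\section{Introduction}
A source that distributes keys over a large network relies on relays that it cannot fully trust. Network coding asks these relays to mix their inputs, so one corrupted input can spoil everything a relay sends. The usual remedy is to let each relay check its inputs against a hash supplied by the source. The hash, however, must itself cross the network.

Sayyari and Langberg \cite{SLactive} study this problem for an adversary that observes $\ell_o$ nodes, jams $\ell_e$ nodes, and both observes and jams $\ell_{oe}$ nodes. If \emph{every} node is $d$-vertex connected from the source and $d$ is above a natural threshold, the hashes can be delivered safely, and they obtain key-rate $d-\ell_o-\ell_e-2\ell_{oe}$. If only the terminals are $d$-vertex connected, their scheme needs a bound $z$ on the number of partially connected parents of a fully connected node. Its rate is then at most $1$, and it decays exponentially in the length $L$ of a chain of partially connected relays. They ask whether the dependence on $L$ and $z$ can be removed, and for matching converse bounds in general networks.

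The difficulty is visible at a relay with two parents that disagree. Each parent presents data together with a hash that confirms it, and the relay cannot tell which one is lying. It can forward both versions, each at half rate. The next relay may face the same choice, which suggests that the rate could halve at every hop.

We show that $\ell$ Byzantine nodes can force $\ell$ such halvings and, up to an additive constant in the rate, no more. Our main contributions are as follows. All concern one source, acyclic networks, and a causal adversary with limited view.

First, we give a code for arbitrary networks whose terminals meet the connectivity threshold of \cite{SLactive} (Theorem~\ref{thm:ach}). Each relay computes a short \emph{list} of candidates for its set of correct inputs, and codes separately for each candidate. The key step is a bound on the list size that depends only on the number of attacked nodes.

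Second, we construct networks with $d$-vertex connected terminals in which no code, linear or not, exceeds rate $(d-\ell)/2^\ell$ (Theorem~\ref{thm:conv}). The two results determine the worst-case reliable capacity against $\ell$ Byzantine nodes up to an additive term depending only on $\ell$. They do the same for perfectly secure single key-cast when relay in-degrees are bounded (Corollary~\ref{cor:main}). They also separate the two error models, which have the same positive rates in \cite{SLactive}. When $\ell_o=0$, each jam-only node halves the leading term if it overwrites, and leaves it unchanged if it adds errors.

Third, for $d$ above a constant depending only on the number of attacked nodes, we remove both $L$ and $z$ from perfectly secure multiple key-cast, at a rate linear in $d$ (Theorem~\ref{thm:multi}). The constant in this last rate is not claimed to be tight.

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:single} treats one terminal set and Section~\ref{sec:multi} treats several. Section~\ref{sec:con} concludes. Full proofs are in the appendices.

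\section{Related Works}\label{sec:rel}

\subsection{Key-Cast and Network Secret Sharing}
Multiple key-cast against a passive node eavesdropper is studied in \cite{LE,SLpassive}, building on the secret-sharing protocol of \cite{SRR}. The active model used here is that of \cite{SLactive}, which builds on the parallel-edge results of \cite{Zhang}. The rate guarantees in \cite{LE,SLpassive,SRR,SLactive} assume connectivity or structural conditions at intermediate nodes.

\subsection{Byzantine Network Coding}
\subsubsection*{Edge-Based Adversary}
An adversary that may choose any $\ell$ unit-capacity edges costs $2\ell$ units of multicast rate if it is omniscient \cite{CY}, and $\ell$ units if its view is sufficiently limited \cite{Jaggi}. With unequal capacities or restricted error locations, processing at intermediate nodes becomes useful \cite{Kim,BKR}.

\subsubsection*{Node-Based Adversary}
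Kosut, Tong and Tse \cite{KTT} determine the capacity against an omniscient node adversary for a class of planar networks. Wang, Silva and Kschischang \cite{WSK} limit the adversary by restricting every node to one broadcast transmission. Our converse uses exactly the freedom that this restriction removes.

Closest to our work, Tian, Jaggi, Bakshi and Kosut \cite{Tian} achieve the erasure outer bound on every acyclic network, provided that each node shares a secret with the source in advance. We use their verify-and-encode structure, which is related to the null keys of \cite{KL}. Our results quantify the cost of having no such secrets against a limited-view adversary.

\subsection{Tools from Graph Theory and Coding}
Our list bounds use the matroid of vertex-disjoint paths \cite{Mason} and its description by closest cuts, as in \cite{KW}. The first bound adapts the branching argument for important separators \cite{CLL}. The second reduces to a statement in the style of Marx's anti-isolation lemma (see \cite{PW}), whose sharp constant comes from a theorem of Baswana, Choudhary and Roditty \cite{BCR}. We also use manipulation detection codes \cite{AMD}, the path-by-path analysis of linear multicast codes \cite{LIF}, and rank-metric codes for secrecy, following \cite{SK}.

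\section{System Model}\label{sec:model}

\paragraph{Notation}
Vectors and matrices are in boldface, $[n]=\{1,\dots,n\}$, and entropies are in $q$-ary units. A path \emph{avoids} a set of nodes if it contains none of them. Paths that differ only in parallel edges are distinct.

\paragraph{Network and Adversary Model}
We follow \cite{SLactive}. The network is a directed acyclic multigraph $\G$ with unit-capacity edges. It has a source $s$ with no incoming edges, and disjoint sets $\mathcal T_1,\dots,\mathcal T_m$ of terminals with no outgoing edges. All other nodes are \emph{relays}. Every node is reachable from $s$.

The adversary knows the network and the code. It picks disjoint sets $\beta_o,\beta_e,\beta_{oe}$ of non-source nodes, of sizes at most $\ell_o,\ell_e,\ell_{oe}$. It sees all inputs of the nodes in $\beta_o\cup\beta_{oe}$, and it corrupts the outgoing edges of the nodes in $\beta_e\cup\beta_{oe}$. Under \textbf{additive jamming} it adds a vector of its choice on each such edge. Under \textbf{overwrite jamming} it replaces the transmission. By \emph{$\ell$ Byzantine nodes} we mean $\ell_{oe}=\ell$ and $\ell_o=\ell_e=0$, where the two models coincide.

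Nodes act one at a time, in a topological order chosen by the adversary. Errors injected at $v$ may depend on private coins and on the inputs of observed nodes up to and including $v$. Any non-circular pattern of dependence on non-descendants, as allowed in \cite{SLactive}, fits such an order.

\paragraph{Key-Codes}
With blocklength $N$, each edge carries a vector in $\F^N$. The source has unlimited private randomness, and each relay sends functions of its inputs. The key $K_i$ of $\mathcal T_i$ is a uniformly distributed function of the source randomness. The rate is $\min_iH(K_i)/N$. For every attack we require:
\begin{itemize}
\item \textbf{Reliability:} each terminal of $\mathcal T_i$ outputs $K_i$ with probability at least $1-\epsilon$.
\item \textbf{Perfect Secrecy:} if no terminal of $\mathcal T_i$ is observed, then $K_i$ is independent of the adversary's view.
\end{itemize}

\begin{definition}[Capacities]
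The key-capacity $C$ is the supremum of the rates achievable for every $\epsilon>0$. For $m=1$, the reliable multicast capacity $\Crel\ge C$ is defined in the same way without the secrecy requirement.
\end{definition}

\begin{definition}[Connectivity and erasure bound]
A node is \emph{$d$-vertex connected} if it is reached from $s$ by $d$ internally disjoint paths. Let
\[
E(j)=\min_{t}\ \min_{|Z|\le j}\ \operatorname{mincut}_{\G-Z}(s,t),
\]
where $t$ ranges over terminals, $Z$ over sets of relays, and cuts are edge cuts. If all terminals are $d$-vertex connected, then $E(j)\ge d-j$.
\end{definition}

Throughout, $\lambda=\ell_o+\ell_e+\ell_{oe}\ge1$ and $\ell'=\ell_o+\ell_{oe}$. We define two exponents:
\[
\begin{array}{l|cc}
 & \ell^- & \ell^+\\ \hline
\text{overwrite} & \ell_{oe}+\ell_e & \ell_{oe}+\ell_e+\ell_o\\
\text{additive} & \ell_{oe}+\min\{\ell_o,\ell_e\} & \ell_{oe}+\ell_o
\end{array}
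\]
In both models, the connectivity threshold of \cite{SLactive} reads
\begin{equation}\label{eq:thr}
d>\ell^++\ell_e+\ell_{oe}.
\end{equation}
Finally, let $k_0=\lambda(2^{\ell^+}+1)$ and $g_0=\lambda2^{k_0}$. These constants do not depend on $d$ or on the network.

\section{Multicast and Key-Cast in Arbitrary Networks}\label{sec:single}
In our scheme the source sends an independent hash along \emph{every} path. A relay labels each path ending at it by the set of input packets that pass the corresponding hash, or by $\bot$ if the hash is visibly damaged. The following definition describes how an attack constrains these labels. Here $S$ stands for the attacked relays, and $F$ for those through which a hash can be leaked or replaced unnoticed.

\begin{definition}[Supported label]
Let $v$ be a relay, and give each $s$--$v$ path $Q$ a label $\Pi_Q$, possibly $\bot$. Let $F\subseteq S$ be sets of relays with $|F|\le\ell^+$ and $|S|\le\lambda$. The pair $(F,S)$ \emph{supports} a label $J\ne\bot$ if $\Pi_Q=J$ for every $Q$ avoiding $S$, and $\Pi_Q\in\{J,\bot\}$ for every $Q$ avoiding $F$.
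\end{definition}

\begin{lemma}[Short lists]\label{lem:list}
Let $(W,g)$ be either $(2^{2\lambda-1},\lambda)$ or $(2^{\ell^+},g_0)$. To each set $S$ of at most $\lambda$ relays one can assign a set $Z(S)$ of at most $g$ relays, meeting every path from $s$ to $S$, with the following property. For every relay $v$ and every labeling, at most $W$ labels are supported by pairs $(F,S)$ for which $v$ is reachable from $s$ in $\G-Z(S)$.
\end{lemma}

We call these labels the \emph{list} of $v$.

\begin{proof}[Proof sketch]
For the first bound, $Z(S)$ is a minimum cut for $S$ closest to the source. We find $2^{2\lambda-1}$ paths to $v$ such that any such cut leaving $v$ reachable misses one of them. For the second, we push this cut towards the source $k_0$ more times. Among any $2^{\ell^+}+1$ supported labels, each then has its own entry node, which reaches $v$ when its own set $F$ is deleted but not when any other is. This contradicts the theorem of \cite{BCR}. See Appendix~\ref{app:list}.
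\end{proof}

\begin{algorithm}[t]
\caption{Key-cast with list verification}\label{alg}
\begin{algorithmic}[1]
\State The source draws a matrix $\bm X$ and sends random combinations of its rows, with coefficient headers.
\State Along every path, it sends a hash and a random seed intended for the last node of that path.
\ForAll{relays $v$, in topological order}
\State Label each $s$--$v$ path by the inputs passing its hash.
\State Compute the list $J_1,J_2,\dots$ of at most $W$ labels.
\State In slot $j$ of each outgoing edge, send combinations of the inputs in $J_j$, with coefficients taken from the sum of the seeds.
\EndFor
\State Each terminal keeps the packets that pass more than $\ell^+$ of the hashes on $d$ disjoint paths, decodes, and extracts its key with a rank-metric code.
\end{algorithmic}
\end{algorithm}

The next lemma gives the performance of Algorithm~\ref{alg}. Its edge weights and its parameter $h$ are needed only in Section~\ref{sec:multi}.

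\begin{lemma}[Coding with short lists]\label{lem:code}
Let all terminals be $d$-vertex connected, with $d$ satisfying \eqref{eq:thr}, and take $W$ and $Z(\cdot)$ from Lemma~\ref{lem:list}. Fix rational weights $w_e\in(0,1]$, rationals $\phi,\delta\ge0$, and an integer $h\ge1$. Suppose that for every $S$, every terminal has a flow of value $\phi$ from $s$ in $\G-Z(S)$ under the capacities $w_e$. Then every rate below
\[
\frac1h\Bigl(\frac{\phi}{W}-\delta\Bigr)
\]
is reliably achievable against all attacks, with $h$-wise independent keys. Moreover, $K_i$ is perfectly secret whenever the observed relays have total incoming weight at most $\delta$ and the observed terminals lie in at most $h-1$ sets, all different from $\mathcal T_i$.
\end{lemma}

\begin{proof}[Proof sketch]
With high probability, every relay reachable in $\G-Z(S)$ devotes one slot to exactly its correct inputs. These slots carry an ordinary random linear network code. For secrecy, the whole execution, including the data-dependent lists, can be simulated with few queries to row and column combinations of the source matrix. See Appendix~\ref{app:code}.
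\end{proof}

\begin{theorem}[Achievability]\label{thm:ach}
Consider any instance with one terminal set, whose terminals are $d$-vertex connected with $d$ satisfying \eqref{eq:thr}. Then
\[
\Crel\ \ge\ R_0\triangleq\max\Bigl\{\frac{E(\lambda)}{2^{2\lambda-1}},\ \frac{E(g_0)}{2^{\ell^+}}\Bigr\}.
\]
If every relay has in-degree at most $\Delta$, then also $C\ge R_0-\ell'\Delta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:code} to each pair $(W,g)$, with unit weights, $h=1$ and $\phi=E(g)$. Take $\delta=0$ for reliability and $\delta=\ell'\Delta$ for secrecy.
\end{proof}

\begin{remark}
Jammed nodes can make their transmissions uniformly random, so $\Crel\le E(\ell_e+\ell_{oe})$. When $\ell_o=0$, Theorem~\ref{thm:ach} therefore determines $\Crel$ within a factor $2^{2\lambda-1}$ on every network satisfying \eqref{eq:thr}.
\end{remark}

\begin{theorem}[Converse]\label{thm:conv}
For every $d>\ell^-$ there is an instance with one terminal set, $d$-vertex connected terminals, and relays of in-degree at most $2$, in which
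\[
C\le\Crel\le\frac{d-\ell^-}{2^{\ell^-}}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Write $\ell=\ell^-$. The network is a union of overlapping binary trees of depth $\ell$. By corrupting the $\ell$ siblings along a leaf-to-root path, the adversary can make any of the $2^\ell$ leaves the only genuine one, and the root cannot tell which. The root must therefore divide its capacity among them. Each terminal hears $d-\ell$ trees that share these siblings, so one attack affects all of them. See Appendix~\ref{app:conv}.
\end{proof}

\begin{corollary}[Worst-case capacity]\label{cor:main}
Assume overwrite jamming with $\ell_o=0$, or additive jamming with $\ell_o\le\ell_e$, and put $\ell=\ell^-=\ell^+$. For $d$ satisfying \eqref{eq:thr}, let $C^*(d)$ be the infimum of $\Crel$ over instances with one terminal set and $d$-vertex connected terminals. Then
\[
\max\Bigl\{\frac{d-\lambda}{2^{2\lambda-1}},\frac{d-g_0}{2^{\ell}}\Bigr\}\le C^*(d)\le\frac{d-\ell}{2^{\ell}}.
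\]
In particular, $C^*(d)=(d-1)/2$ for one Byzantine node and $d\ge3$. For $\Delta\ge2$, the infimum of $C$ over those instances whose relays have in-degree at most $\Delta$ lies between $(d-g_0)/2^\ell-\ell'\Delta$ and $(d-\ell)/2^\ell$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:ach} and~\ref{thm:conv} with $E(j)\ge d-j$.
\end{proof}

\begin{remark}[The value of shared secrets]
Take $\ell$ Byzantine nodes and $d>2\ell$ in the network of Theorem~\ref{thm:conv}. Pre-shared secrets of negligible rate raise its reliable capacity to at least $d-\ell$ \cite{Tian}, a gain by a factor of at least $2^\ell$. Each terminal on its own can also receive at rate $d-\ell$ over its disjoint paths, without such secrets \cite{Zhang}. Hence the multicast capacity can be $2^\ell$ times smaller than every unicast capacity.
\end{remark}

\section{Multiple Key-Cast with No Assumption on the Relays}\label{sec:multi}
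The secure rate in Theorem~\ref{thm:ach} is vacuous when some relays have in-degree comparable to $d$. We now remove this restriction, and allow any number of terminal sets, at the cost of a smaller constant. We use the following known fact.

\begin{lemma}[\cite{Lovasz}; in this form, \cite{SLactive}]\label{lem:lovasz}
$\G$ has a spanning subgraph in which every node keeps its vertex connectivity from $s$ and has in-degree equal to that connectivity.
\end{lemma}

\begin{theorem}[Multiple key-cast]\label{thm:multi}
Let $\theta=\lambda4^{\lambda+1}$. If all terminals are $d$-vertex connected and $d\ge2\theta^{\lambda+1}$, then under either jamming model
\[
C\ \ge\ d/\theta^{\lambda+2}.
\]
This rate is achieved with $(\lambda+1)$-wise independent keys.
\end{theorem}

\begin{proof}[Proof sketch]
Relays of in-degree at least $D$ are made to receive only two units of data in total. This leaves a flow of order $D$, and it gives secrecy unless some observed relay has in-degree slightly below $D$. We run $\lambda+1$ widely spaced values of $D$ and add the keys. See Appendix~\ref{app:multi}.
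\end{proof}

\section{Conclusion}\label{sec:con}
When only the terminals are well connected, $\ell$ limited-view Byzantine nodes reduce the leading term of the worst-case multicast capacity from $d$ to $d/2^\ell$. Long chains of partially connected relays cause no further decay.

Several questions remain. Our additive term $g_0$ is doubly exponential in $\ell$. Improving $2^{2\lambda-1}$ to $2^\lambda$ in Claim~\ref{cl:paths} would give the exact value $(d-\ell)/2^\ell$ for $\ell$ Byzantine nodes and all $d>2\ell$. We have not determined the leading constant when $\ell^-<\ell^+$, or for secure key-cast with unrestricted in-degrees, and Theorem~\ref{thm:multi} does not cover small $d$. Finally, our codes send one hash per path, so their blocklength may be exponential in the size of the network.

\appendices

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}

\subsection*{Preliminaries}
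Form a graph $\tilde\G$ by subdividing every edge of $\G$, and then replacing the incoming edges of each node of in-degree above $2$ by a binary tree directed towards that node. In $\tilde\G$ every node has at most two parents, and a child of $s$ has no other parent. Paths between original nodes correspond bijectively to those of $\G$, and paths sharing only $s$ in $\G$ share only $s$ in $\tilde\G$. We work in $\tilde\G$ until the end of this appendix.

For a set $A$ of non-source nodes, let $r(A)$ be the largest number of paths from $s$ to $A$ that pairwise share only $s$. A set $Z\not\ni s$ \emph{separates} $A$ if it meets every path from $s$ to $A$; it may intersect $A$. By Menger's theorem, $r(A)$ is the least size of such a set. The function $r$ is the rank function of a matroid \cite{Mason}. Write $\cl(A)=\{u:r(A\cup\{u\})=r(A)\}$, and call $U$ a \emph{flat} if $\cl(U)=U$. Intersections of flats are flats, and strictly nested flats have different ranks. If $A$ separates $U$, then $U\subseteq\cl(A)$, since every separator of $A$ also separates $U$.

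Let $\partial U$ be the set of nodes of $U$ having a parent outside $U$, possibly $s$. A path can enter $U$ only at $\partial U$.

\begin{claim}\label{cl:flat}
Let $U$ be a flat.
\begin{enumerate}
\item $|\partial U|=r(U)$. There are paths from $s$ to all nodes of $\partial U$ that share only $s$ and meet $U$ only in their last nodes.
\item Every node outside $U$ is reached from $s$ by a path avoiding $U$.
\item If $x\in\partial U$ is not a child of $s$, then $x$ has two parents $p,p'\notin U$. The set $(\partial U\setminus\{x\})\cup\{p,p'\}$ separates $U$ and has rank $r(U)+1$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $Z$ be a minimum separator of $U$. If $Z$ separates $u$, then $r(U\cup\{u\})\le|Z|=r(U)$, so $u\in U$. Thus $U$ is exactly the set of nodes separated by $Z$. This gives 2), and it shows that $\partial U\subseteq Z$. Since $\partial U$ separates $U$, we get $\partial U=Z$. Stopping $r(U)$ disjoint paths where they first enter $U$ gives 1).

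For 3), let $A$ consist of $\partial U\setminus\{x\}$ and the parents of $x$ outside $U$. Then $A$ separates $U$ and is not contained in $U$, so $r(A)=r(A\cup U)>r(U)$. As $|A|\le r(U)+1$, the assertion follows.
\end{proof}

\subsection*{The First List Bound}

\begin{claim}\label{cl:paths}
For every node $v\ne s$ there is a family of at most $2^{2\lambda-1}$ paths from $s$ to $v$ such that every flat $U$ with $r(U)\le\lambda$ and $v\notin U$ is avoided by one of them.
\end{claim}

\begin{proof}
A \emph{state} $(B,T,A)$ consists of a flat $B\ni v$, a tree $T$ inside $B$ that is directed towards $v$ and has leaf set $\partial B$, and a set $A\subseteq\partial B$ of \emph{active} leaves. The \emph{leg} of a leaf is the longest initial segment of its path to $v$ in $T$ that contains no node with two parents in $T$. Legs are pairwise disjoint. By Claim~\ref{cl:flat}.1 they extend backwards to $r(B)$ paths that start at $s$ and share only $s$.

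Let $U$ be as in the claim. Say that $U$ \emph{fits} the state if every node of $U\cap T$ lies on a leg, and the leg of every inactive leaf meets $U$. In that case $A\ne\emptyset$. Otherwise all legs would meet $U$, giving $r(U\cap B)=r(B)$ and hence $v\in B\subseteq U$.

Start with $B=\cl(\{v\})$, which has rank $1$. Let $T$ be the part of an $s$--$v$ path from the node of $\partial B$ onwards, and make its leaf active. Every $U$ fits this state. A state with $A=\emptyset$ outputs nothing. Any other state is processed as follows.

If $r(B)=\lambda+1$, output, for each active leaf, its extended leg continued along $T$ to $v$. Suppose that $U$ fits. Since $r(U)\le\lambda$, one of the $\lambda+1$ extended legs avoids $U$. Its leaf is active, and the corresponding output avoids $U$.

If $r(B)\le\lambda$, pick $x\in A$ and follow two branches. The first recurses on $(B,T,A\setminus\{x\})$. This handles every fitting $U$ that meets the leg of $x$.

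The second branch handles every fitting $U$ that misses the leg of $x$. If $x$ is a child of $s$, it outputs the path from $s$ through $x$ along $T$. Otherwise take $X=(\partial B\setminus\{x\})\cup\{p,p'\}$ from Claim~\ref{cl:flat}.3, and put $B'=\cl(X)\supseteq B$. Choose $|X|=r(B)+1$ paths from $s$ to $X$ sharing only $s$.

None of these paths enters $B$ at $x$, since it would first pass through the endpoint $p$ or $p'$. They therefore meet $B$ only in the endpoints $\partial B\setminus\{x\}$. As $|\partial B'|=|X|$, each path contains exactly one node of $\partial B'$ and stays in $B'$ from there on. Add these final segments, and the edges $(p,x)$ and $(p',x)$, to $T$. Make the two new legs active, and let the other legs keep their status. The old leg of $x$ is no longer a leg, but it misses $U$. Hence $U$ fits the new state, on which we recurse.

Let $M(a,b)$ be the largest number of paths output from a state with $a$ active leaves and $b=\lambda+1-r(B)$. Then $M(0,b)=0$, $M(a,0)\le a$, and for $a,b\ge1$,
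\[
M(a,b)\le M(a-1,b)+\max\{1,M(a+1,b-1)\}.
\]
Induction gives $M(a,b)\le2^{a+2b-1}$. The initial state thus outputs at most $\max\{1,M(2,\lambda-1)\}\le2^{2\lambda-1}$ paths.
\end{proof}

\subsection*{The Second List Bound}
For a set $S$ of at most $\lambda$ relays, put $U_0=\cl(S)$. Let $U_{j+1}$ be the closure of $U_j$ together with all non-source parents of its nodes, and set $\widehat S=U_{k_0}$. The nodes generating $U_{j+1}$ are separated by the children of $s$ in $\partial U_j$ together with the parents of the other nodes of $\partial U_j$. Hence $r(U_{j+1})\le2r(U_j)$, and $r(\widehat S)\le g_0$.

\begin{claim}\label{cl:anc}
Let $B$ be a flat of rank at most $k_0$. If a path inside $B$ leads from $\sigma$ to $S$, then $\sigma\in\widehat S$.
\end{claim}

\begin{proof}
Suppose not. For each $j<k_0$ the path starts outside $U_j$ and ends inside it. It therefore contains a node of $U_{j+1}\setminus U_j$. Thus
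\[
U_0\cap B\subsetneq U_1\cap B\subsetneq\dots\subsetneq U_{k_0}\cap B\subsetneq B
\]
is a chain of flats, which forces $r(B)>k_0$.
\end{proof}

We use the following theorem of \cite{BCR}. \emph{For every digraph $H$, root $v$, and integer $j\ge1$, there is a spanning subgraph $H'$ with all in-degrees at most $2^j$ such that, after deleting any set of at most $j$ edges, the same nodes are reachable from $v$ in $H'$ as in $H$.}

\begin{claim}\label{cl:anti}
Let $F_i\subseteq S_i$, $i\in[M]$, be sets of relays with $|F_i|\le\ell^+$, $|S_i|\le\lambda$ and $v\notin\widehat{S_i}$. Suppose that for all $i\ne j$, every $s$--$v$ path avoiding $S_i$ meets $F_j$. Then $M\le2^{\ell^+}$.
\end{claim}

\begin{proof}
By Claim~\ref{cl:flat}.2 there is an $s$--$v$ path $P_i$ avoiding $\widehat{S_i}$. This settles the case $\ell^+=0$. Otherwise suppose that the claim fails, and discard pairs until $M=2^{\ell^+}+1$.

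The flat $B=\cl(\bigcup_iS_i)$ has rank at most $\lambda M=k_0$. It contains $v$, because $S_1\cup F_2$ separates $v$. Let $\sigma_i$ be the last node of $P_i$ in $\partial B$, and let $H$ be the subgraph induced by $B$. We show that
\begin{equation}\label{eq:anti}
\sigma_i\text{ reaches }v\text{ in }H-F_j\iff i=j .
\end{equation}
For $i=j$, use the part of $P_i$ from $\sigma_i$ onwards. For $i\ne j$, let $R$ be any $\sigma_i$--$v$ path in $H$. Since $\sigma_i\notin\widehat{S_i}$, Claim~\ref{cl:anc} shows that $R$ avoids $S_i$. By Claim~\ref{cl:flat}.1 we can precede $R$ by a path from $s$ that meets $B$ only at $\sigma_i$. The resulting path avoids $S_i$, so it meets $F_j$. As $F_j\subseteq B$, it does so on $R$. This proves \eqref{eq:anti}.

Now reverse $H$, and add a node $\tau$ with an edge from each $\sigma_i$. Split every node other than $v$ and $\tau$ into an edge, so that node deletions become edge deletions. By \eqref{eq:anti}, after deleting $F_i$ the node $\tau$ is reachable from $v$, and only through the edge from $\sigma_i$. The subgraph given by \cite{BCR} for $\ell^+$ deletions must therefore keep all $M$ edges into $\tau$. Hence $M\le2^{\ell^+}$, a contradiction.
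\end{proof}

\subsection*{Translation Back to $\G$}
Put $\Gamma(S)=\cl(S)$ for the first pair $(W,g)$, and $\Gamma(S)=\widehat S$ for the second. In both cases $r(\Gamma(S))\le g$. By Menger's theorem in $\G$, the original relays in $\Gamma(S)$ have a minimum separator $Z(S)$ of size at most $g$. It consists of relays, since terminals have no outgoing edges. It separates $S$, and every relay reachable in $\G-Z(S)$ lies outside $\Gamma(S)$.

In the first case, every label on the list of $v$ equals $\Pi_Q$ for one of the paths $Q$ of Claim~\ref{cl:paths}. In the second case, let distinct labels $J_i$ on the list be supported by pairs $(F_i,S_i)$. For $j\ne i$, a path avoiding $S_i$ has label $J_i\notin\{J_j,\bot\}$, so it meets $F_j$. Claim~\ref{cl:anti} completes the proof. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Assume $\phi/W>\delta$. Let $p$ be the number of paths starting at $s$. Choose an integer $b$ such that $k=b\phi$, $b\delta$ and all $bw_e$ are integers, and such that $\mu=Wb\delta+2p$ is less than $k$. Let $n\ge k$. Passing to an extension field does not change rates, so $q$ may be taken as large as needed. We use two known codes.

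\emph{Manipulation detection} \cite{AMD}. Encode $\bm x\in\F^u$ as $(\bm x,y,y^{u+2}+\sum_{j=1}^ux_jy^j)$ with $y$ uniform, where $\bm x$ is padded so that the characteristic does not divide $u+2$. For every fixed $\bm x$ and fixed additive offset, the shifted word is a valid encoding of a different message with probability at most $(u+1)/q$.

\emph{Rank-metric codes} \cite{Delsarte}. There is an $\F$-linear space $\mathcal R$ of $k\times n$ matrices, of dimension $n(k-\mu)$, whose nonzero members all have rank greater than $\mu$.

\subsection*{Encoding:}
\paragraph*{Step 1}
The source draws a uniform matrix $\bm X=[\bm X_0,\dots,\bm X_{h-1}]$ with blocks in $\F^{k\times n}$. Fix distinct $\rho_1,\dots,\rho_m\in\F$ and let $\bm X^{(i)}=\sum_j\rho_i^j\bm X_j$. The key $K_i$ consists of the entrywise inner products $\langle\bm G,\bm X^{(i)}\rangle$, with $\bm G$ ranging over a basis of $\mathcal R$. The keys are uniform and $h$-wise independent.

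Put $\bm M_v=\bm X$ for a relay $v$, and $\bm M_v=\bm X^{(i)}$ for $v\in\mathcal T_i$. A \emph{packet} entering $v$ is a pair of row vectors $(\bm c,\bm z)$, with \emph{header} $\bm c\in\F^k$. It is \emph{correct} if $\bm z=\bm c\bm M_v$. A node sending to a terminal of $\mathcal T_i$ first replaces $\bm z=(\bm z_0,\dots,\bm z_{h-1})$ by $\sum_j\rho_i^j\bm z_j$, which preserves correctness. Each edge $e$ has $W$ slots of $bw_e$ packets. The source fills its first slots with correct packets having independent uniform headers. Unused slots contain zeros.

\paragraph*{Step 2}
Let $\bm r(\alpha)=(\alpha,\alpha^2,\dots)^T$, of the appropriate length. For each path $Q$ from $s$ to a node $v$, the source draws a uniform $\alpha_Q$ and encodes the hash $(\alpha_Q,\bm M_v\bm r(\alpha_Q))$ with the manipulation detection code. If $v$ is a relay, it attaches a uniform \emph{seed} matrix, with one row for each output packet of $v$ and one column for each input packet. All these choices are independent. The resulting block travels along $Q$ in reserved positions, and the internal nodes of $Q$ only forward it.

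\paragraph*{Step 3}
Node $v$ sets $\Pi_Q=\bot$ if the encoding received on $Q$ is invalid. If it decodes to $(\alpha,\bm u)$, then $\Pi_Q$ is the set of input positions whose packets satisfy $\bm z\bm r(\alpha)=\bm c\bm u$. A relay computes its list $J_1,J_2,\dots$ and the sum $\bm A_v$ of all received seeds intended for it. Each of its output packets in slot $j$ is a linear combination of the inputs in $J_j$, with coefficients from the corresponding row of $\bm A_v$.

\subsection*{Decoding:}
A terminal of $\mathcal T_i$ fixes $d$ internally disjoint paths from $s$. It accepts an input if it belongs to $\Pi_Q\ne\bot$ for more than $\ell^+$ of these paths. It solves for $\bm X^{(i)}$ from the accepted packets and computes $K_i$.

\subsection*{Decoding Error Probability}
Fix an attack, and let $S$ be the set of attacked relays. Let $F=S$ under overwrite jamming, and let $F$ be the set of observed relays under additive jamming. Then $|F|\le\ell^+$. Let $J_v^*$ be the set of positions of correct packets entering $v$.

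Consider a path $Q$ to $v$ that avoids $F$. Fix all randomness except $\alpha_Q$ and the coin $y$ used to encode its hash. No internal node of $Q$ is observed, and the block of $Q$ is not used before the turn of $v$. Hence the packets entering $v$ are now fixed. So is the total error added to the block, which is zero if $Q$ avoids $S$. The block decodes to a wrong hash with probability $O(1/q)$. Under the true hash all correct packets pass. An incorrect packet passes only if $\alpha_Q$ is a root of a fixed nonzero polynomial of degree at most $hn$. A union bound shows that, except with probability $O(1/q)$, all paths satisfy
\begin{equation}\label{eq:good}
\begin{aligned}
&\Pi_Q=J_v^* &&\text{if $Q$ avoids $S$},\\
&\Pi_Q\in\{J_v^*,\bot\} &&\text{if $Q$ avoids $F$}.
\end{aligned}
\end{equation}
If \eqref{eq:good} holds at a relay $v$ reachable in $\G-Z(S)$, then $J_v^*$ is on its list. Call the corresponding slot its \emph{true slot}. The true slot of $s$ is the first.

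Fix a terminal $t$. By integrality of flows, $\G-Z(S)$ has $k$ paths from $s$ to $t$ that together use each edge $e$ at most $bw_e$ times. They avoid $S$. Assign to each use of an edge its own packet in the true slot of the edge's tail. As the nodes act, we track the most recent packet on each path. We show that these $k$ packets remain correct and have linearly independent headers, except with probability $O(1/q)$.

This holds after the source acts. A relay $v$ on these paths has a path from $s$ avoiding $S$. The seed on that path arrives intact and affects nothing else before $v$ acts. Hence $\bm A_v$ is uniform, and independent of all earlier packets and of the labels at $v$. Suppose that \eqref{eq:good} holds at $v$, and replace the tracked packets entering $v$ by their successors, one at a time. Each successor is a fresh uniform combination of correct packets, which include the packet being replaced. It is correct, and its header falls in the span of the other $k-1$ headers with probability $1/q$. A union bound proves the assertion.

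Finally, at least $d-\ell_e-\ell_{oe}>\ell^+$ of the $d$ paths fixed by $t$ contain no jammed relay. Hence $t$ accepts every correct packet. At most $\ell^+$ of these paths meet $F$, so under \eqref{eq:good} it accepts no incorrect packet. The error probability is thus $O(1/q)$, with a constant that depends on the network and the code parameters but not on $q$ or the attack.

\subsection*{Rate Analysis}
The hash and seed blocks have total length independent of $n$. Thus the blocklength $N=Wbhn+O(1)$ suffices as $n\to\infty$, and
\[
\frac{n(k-\mu)}{N}\longrightarrow\frac1h\Bigl(\frac\phi W-\delta-\frac{2p}{Wb}\Bigr).
\]
Choosing $b$, then $n$, and then $q$ large gives the claimed rate and any desired error probability.

\subsection*{Security Proof:}
Fix $i$ and an attack satisfying the secrecy hypothesis. Choose $h-1$ distinct field elements different from $\rho_i$, including the points of all observed terminal sets. Condition on the values of $\sum_j\rho^j\bm X_j$ at these elements. Condition also on all randomness other than $\bm X$, including the adversary's coins. The matrix $\bm Y=\bm X^{(i)}$ is still uniform, and each $\bm X_j$ is a known scalar multiple of $\bm Y$ plus a known matrix.

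We simulate the execution using adaptive \emph{row queries} $\bm c\bm Y$ and \emph{column queries} $\bm Y\bm r$. For known $\bm c$ or $\bm r$, one query determines $\bm c\bm X$ or $\bm M_v\bm r$, respectively.

First, $p$ column queries determine all hash blocks sent by the source. We then follow the order of execution and maintain two invariants. All hash and seed blocks are known. Every packet entering a node $v$ has a known header and payload $\bm c'\bm M_v+\bm e$ with $\bm c'$ and $\bm e$ known, where $\bm c'$ need not equal the header.

At a relay $v$, one column query for each path ending at $v$ determines $\bm X\bm r(\alpha)$ for the received value $\alpha$. This determines the labels and the list. The outputs of $v$ are then known combinations of its inputs. At an observed relay, one row query for each input packet determines everything the adversary sees. At an observed terminal no query is needed, since $\bm M_v$ is known. The adversary's errors are therefore known when they are injected. Adding them, or overwriting with them, preserves the invariants.

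The simulation determines the adversary's view using at most $2p$ column queries and $Wb\delta$ row queries. Each query depends only on earlier answers. Given all the answers, $\bm Y$ is therefore uniform on the solution set of the corresponding linear equations. The linear forms in these equations span a space of matrices, each of rank at most $Wb\delta+2p=\mu$. This space meets $\mathcal R$ only in $\bm 0$. Hence $K_i$ is uniform for every sequence of answers, and is independent of the adversary's view. The argument does not use \eqref{eq:good}, so secrecy is perfect even when a hash test fails. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\subsection*{The Network}
Write $\ell=\ell^-$, $n=d-\ell$ and $\Omega=\{0,1\}^\ell$. For a binary word $w$ of length at most $\ell$, let $\Omega_w$ be the set of words of $\Omega$ with prefix $w$.

For each $w$ and each map $a:\Omega_w\to[n]$, create a \emph{gate} $(w,a)$. It consists of an entry relay and an exit relay joined by one edge. If $|w|=\ell$, the entry has one edge from $s$. Otherwise it has one edge from the exit of each of $(w0,a)$ and $(w1,a)$. Here and below, maps are restricted to the appropriate domain. Gates with $w$ empty are \emph{roots}, and are indexed by $a\in[n]^\Omega$. The gates upstream of root $a$ form a binary tree with leaves $(j,a_j)$, $j\in\Omega$.

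For each $i\in\Omega$ and each $a':\Omega\setminus\{i\}\to[n]$, create a terminal $t(i,a')$. It has an edge from the exit of each of the $n$ roots $a$ extending $a'$. It also has an edge from the exit of each of $\ell$ \emph{side gates} $(w,a')$, where $w$ is obtained by flipping the last bit of a nonempty prefix of $i$.

For each extension $a$, the gates $(w,a)$ with $w$ a prefix of $i$ form a path $P_a$ from $s$ to this terminal. These $n$ paths are internally disjoint, since they have different values of $a_i$. Each side gate gives one more path, through its own subtree. All $d$ paths are internally disjoint, and every relay has in-degree at most $2$.

\subsection*{The Attack}
Fix a code of blocklength $N$, rate $R$, and error probability $\epsilon\le1/2$. Let $X$ be the source randomness. For a root $a$, let $f_a((x_j)_{j\in\Omega})$ be the vector on its middle edge when all relays follow the code and each leaf $(j,a_j)$ is fed as if the source randomness were $x_j$. For independent copies $X_j$ of $X$, put
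\[
I_{a,i}=I\bigl(X_i;f_a((X_j)_{j\in\Omega})\bigr).
\]
Independence of the copies gives
\begin{equation}\label{eq:sum}
\sum_{i\in\Omega}I_{a,i}\le H\bigl(f_a((X_j)_{j\in\Omega})\bigr)\le N .
\end{equation}

To attack $t(i,a')$, the adversary overwrites the outputs of the exits of its $\ell$ side gates. Under overwrite jamming this is allowed directly. Under additive jamming, it places $\ell_{oe}$ of these exits in $\beta_{oe}$. For each of the other $\min\{\ell_o,\ell_e\}$ side gates, it observes the entry and jams the exit. It then knows what each of these exits is about to send, and can again overwrite.

For each extension $a$ and each $j\ne i$, the adversary draws a fresh copy $X_{a,j}$ of the source randomness. On the edge from a side gate $(w,a')$ into $P_a$, it sends what that gate would send if its leaves were fed according to $(X_{a,j})_{j\in\Omega_w}$. On all other edges leaving the side gates it sends zeros.

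\subsection*{Rate Analysis}
Under this attack, let $Y_a$ be the vector on the middle edge of root $a$. It equals $f_a$ evaluated at $X$ in position $i$ and at $X_{a,j}$ in each position $j\ne i$. Hence $I(X;Y_a)=I_{a,i}$. The $n$ variables $Y_a$ are conditionally independent given $X$, and the terminal's input is a function of them. Fano's inequality gives
\[
(1-\epsilon)NR-H_b(\epsilon)\le I\bigl(X;(Y_a)_a\bigr)\le\sum_{a\text{ extends }a'}I_{a,i},
\]
where $H_b$ is the binary entropy function.

Sum this over all $2^\ell n^{2^\ell-1}$ terminals. Each pair $(a,i)$ appears exactly once, so by \eqref{eq:sum} the right side totals at most $n^{2^\ell}N$. Thus $(1-\epsilon)R\le n/2^\ell+H_b(\epsilon)$. Letting $\epsilon\to0$ proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}
Pass to the subgraph of Lemma~\ref{lem:lovasz}, again denoted by $\G$. Use Lemma~\ref{lem:list} with $W=2^{2\lambda-1}$ and $g=\lambda$, so that $\theta=8\lambda W$. Put $D_j=d\theta^{-j}$. Then $D_{\lambda+1}\ge2$, and $D_j\ge4\lambda$ for $j\le\lambda$. In particular, \eqref{eq:thr} holds.

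\subsection*{Encoding:}
We use independent runs $j=0,\dots,\lambda$ of the code of Lemma~\ref{lem:code}, on disjoint parts of the block. In run $j$, a \emph{hub} is a relay of in-degree at least $D_j$. Each edge entering a hub of in-degree $\kappa$ has weight $2/\kappa$. All other edges have weight $1$. The parameters are
\[
\phi=\frac{D_j}{4},\qquad\delta=\lambda D_{j+1}=\frac{D_j}{8W},\qquad h=\lambda+1 .
\]
The runs are chosen to produce keys of equal length, and the key of $\mathcal T_i$ is the sum of its keys over all runs.

\subsection*{The Flow Condition}
Fix a run $j$, a set $Z$ of at most $\lambda$ relays, and a terminal $t$. Let $Y$ be a set of nodes of $\G-Z$ containing $t$ but not $s$. For $y\in Y$, let $\omega(y)$ be the total weight of the edges of $\G-Z$ that enter $y$ from outside $Y$. By the max-flow min-cut theorem, it suffices to show that $\sum_{y\in Y}\omega(y)\ge D_j/4$.

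Suppose first that every hub in $Y$ has $\omega\ge1$. At least $d-\lambda$ internally disjoint paths to $t$ avoid $Z$. Each first enters $Y$ either at $t$, through its own edge of weight $1$, or at its own internal node, which has $\omega\ge1$. The sum is at least $d-\lambda\ge D_j/4$.

Otherwise, let $u$ be the topologically first hub in $Y$ with $\omega(u)<1$, and let $\kappa\ge D_j$ be its in-degree. By Lemma~\ref{lem:lovasz}, $u$ has $\kappa$ internally disjoint paths from $s$, and at least $\kappa-\lambda$ of them avoid $Z$. Since $\omega(u)<1$, fewer than $\kappa/2$ of these first enter $Y$ at $u$. Each of the others first enters $Y$ at its own internal node. That node is either not a hub or a hub preceding $u$, so it has $\omega\ge1$. The sum is at least $\kappa/2-\lambda\ge D_j/4$.

\subsection*{Rate Analysis}
After conditioning on the randomness of the other runs, an attack on the combined code is an attack on a single run. Each run is therefore reliable at every rate below $D_j/(8W(\lambda+1))$. The combined rate can be made arbitrarily close to, or larger than,
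\[
\frac{D_\lambda}{8W(\lambda+1)^2}=\frac{\lambda d}{(\lambda+1)^2\theta^{\lambda+1}}>\frac{d}{\theta^{\lambda+2}} .
\]

\subsection*{Security Proof:}
The $\lambda+1$ intervals $[D_{j+1},D_j)$ are disjoint. Hence for some $j$, no observed relay has its in-degree in $[D_{j+1},D_j)$. In run $j$, each observed relay either is a hub, with incoming weight $2\le D_{j+1}$, or has incoming weight below $D_{j+1}$. The total is at most $\lambda D_{j+1}=\delta$. The observed terminals lie in at most $\lambda=h-1$ sets.

Suppose that no terminal of $\mathcal T_i$ is observed, and condition on the randomness of all other runs. This fixes their keys. By Lemma~\ref{lem:code}, the key of $\mathcal T_i$ in run $j$ is uniform given the adversary's view. The same then holds for the sum. \hfill$\blacksquare$

\end{document}
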